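\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\pc}{\mathsf c}
\newcommand{\pd}{\mathsf d}

\title{Non-Existence of the Homogenized Limit for $\eps$-Greedy Q-Learning in Finite-State Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that multi-agent $\eps$-greedy Q-learning has in general no small-learning-rate limit, deterministic or random. The result holds for all rewards, and all discount factors and exploration rates in $(0,1)$, provided that two players have at least three actions. It covers almost every Markov game with at least nine states, and every repeated game played with finite non-zero memory. From a non-empty open set of initial Q-tables, the learned policy is predictable with probability as close to one as we wish, but it alternates forever between two values as the learning rate decreases. In a class of pricing games that includes the standard logit duopoly, and with little exploration, these values can be two strict equilibria, one collusive and one almost always competitive. The selected equilibrium then persists for an exponentially long time.
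\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
In simulations, Q-learning algorithms that set prices against each other often settle above the competitive level \cite{calvano}. A common way to study this analytically is to take a learning rate $1/N$, play $N$ rounds per unit of time, and let $N\to\infty$. For stateless games, Banchio and Mantegazza \cite{banchio} prove convergence to an ordinary differential equation (ODE) in regions where the policy is Lipschitz. Across the discontinuities of the $\eps$-greedy policy they continue the model by a differential inclusion; see also \cite{wunder}. Kerzreho \cite{kerzreho} treats Markov games by averaging over the state, and obtains an ODE for Lipschitz policies.

This leaves out the algorithm of main interest, which has both states and an $\eps$-greedy policy. The theory of stochastic approximation with such discontinuous kernels is listed as an open direction in \cite{chen}. Differential inclusions \cite{gopalan,yaji} constrain the limit points of the process, but they may have many solutions. One would like to know which solution the algorithm selects, or with what probabilities. We prove that it need not select any.

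The closest results come from other fields. Popov and Spieksma \cite{popov} show that a transient cycling random walk on $\mathbb Z^2$ may have no stochastic fluid limit. Their walk starts, on the fluid scale, exactly at the singular point, and from all other points the limit exists. Drivas and Mailybaev \cite{drivas} study ODEs that reach a non-Lipschitz point in finite time, and show that different sequences of smoothings can give different continuations. The idea that a spiral around a singularity can obstruct a limit is present in both works. In our problem neither the vector field nor the regularization can be designed: the game and the algorithm are given, and only the initial tables are free.

\subsection{Contributions}
Theorem \ref{thm:main} gives, in every game satisfying an accessibility and a rank condition, an open set of initial tables from which the law of the rescaled process does not converge. The failure is as large as possible: the probability of learning a given action oscillates between $\delta$ and $1-\delta$ as $\log N$ increases. Theorem \ref{thm:price} shows that in pricing games this oscillation can decide between lasting collusion and lasting competition.

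The mechanism relies on the states. At one state, the learners face a stage game whose payoffs include the values of the next states, so the initial tables can make it any game we like. We make it a variant of Shapley's six-step cycle \cite{shapley} that spirals into a tie in finite time. Twice in each turn, an unused action trails the greedy one by a narrow margin for a long time. We call these passages \emph{gates}. In a turn lasting of order $L$ rounds, the margin is of order $L/N$ and the exploration noise of order $\sqrt L/N$. As the turns shorten, the noise eventually opens a gate and the learners leave the spiral. Which gate opens first depends on the position of $1/N$ within the nearly geometric sequence of radii of the turns.

\subsection{Structure}
Section \ref{sec2} defines the process and the coordinates used near a tie. Section \ref{sec3} states and proves the main theorem. Section \ref{sec4} applies it to pricing, and Section \ref{sec5} discusses its scope. The lemmas are proved in the appendix.

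\section{Framework}\label{sec2}

\subsection{Definitions}
\begin{definition}[Markov Game]
A finite Markov game consists of finite sets of players $\mathcal I$, states $\mathcal S$ and actions $\mathcal A^i$, an initial law on $\mathcal S$, a kernel $T:\mathcal S\times\mathcal A\to\Delta(\mathcal S)$, where $\mathcal A=\prod_i\mathcal A^i$, and rewards $R^i:\mathcal S\times\mathcal A\to\mathbb R$.
\end{definition}

Fix $\gamma,\eps\in(0,1)$, and set
\[
\eta_i=\eps/\#\mathcal A^i,\qquad \rho_i=1-\eps+\eta_i,\qquad q_i=\rho_i/\eta_i>1 .
\]
Player $i$ plays \emph{around} an action if he chooses it with probability $\rho_i$ and each other action with probability $\eta_i$. A \emph{table} is a vector $Q=(Q^i(s,a))_{i,s,a}$, with values $V^i(s)=\max_aQ^i(s,a)$. The maximizers are called \emph{greedy}.

\begin{definition}[$\eps$-Greedy Q-Learning]
In round $n$, at state $s_n$, the players play independently around a greedy action, with ties broken by any rule depending on the past. Given the joint action $a_n$, the state $s_{n+1}$ has law $T(s_n,a_n)$. Each player then changes one entry:
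\[
Q^i_{n+1}(s_n,a^i_n)=Q^i_n(s_n,a_n^i)+\frac1N\Big(R^i(s_n,a_n)+\gamma V^i_n(s_{n+1})-Q^i_n(s_n,a^i_n)\Big).
\]
\end{definition}

\subsection{Scaled Process and Result Aimed}
For $N\ge1$ we have $\|Q_n\|_\infty\le\max(\|Q_0\|_\infty,\|R\|_\infty/(1-\gamma))$, so a table moves by $O(1/N)$ per round. The processes $t\mapsto Q_{\lfloor Nt\rfloor}$ are therefore tight. We will show that, for a fixed $Q_0$, their subsequential limit laws can be almost mutually singular.

\subsection{Ties, Cells and Drifts}
Fix a state $s_*$. Suppose that players $1$ and $2$ each have three distinguished actions, labelled by $\mathbb Z_3=\{0,1,2\}$, and fix one action at $s_*$ for each remaining player.

\begin{definition}[Tie]
A table is a tie if, at $s_*$, the greedy actions of players $1$ and $2$ are exactly $0,1,2$ and the only greedy action of each remaining player is his fixed one, while at the other states all greedy actions are unique.
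\end{definition}

Near a tie, only the greedy actions of players $1$ and $2$ at $s_*$ can vary. We call this pair the \emph{cell}. Let $Y_n$ be the table at the $n$-th visit to $s_*$, counted from $n=0$. Let $\mathcal F_n$ be the history at that time, including the breaking of ties. The \emph{drift} of a linear form $x$ is $N\,\mathbb E[x(Y_{n+1})-x(Y_n)\mid\mathcal F_n]$.

Let $i\in\{1,2\}$ and $a,h\in\mathbb Z_3$. Suppose that at $s_*$ player $i$ plays $a$, player $3-i$ plays around $h$, and the others play around their fixed actions. Let $\bar R^i_{a,h}$ be the mean reward of $i$ and $P^i_{a,h}$ the law of the next state. Put
\[
\omega^i(a,h)=\eta_i\Big(\bar R^i_{a,h}+\gamma\sum_sP^i_{a,h}(s)V^i(s)-Q^i(s_*,a)\Big).
\]
When the greedy action of $3-i$ is $h$, the drift of $Q^i(s_*,a)$ is $q_i\,\omega^i(a,h)$ if $i$ plays around $a$, and $\omega^i(a,h)$ otherwise.

For $k\in\mathbb Z$, let $i(k)\in\{1,2\}$ have the parity of $k$, and write $q_k=q_{i(k)}$. Actions are read modulo $3$. Let $\Gamma_k$ be the cell in which $i(k)$ has greedy action $k-1$ and the other player has $k$. Define
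\[
x_k(Q)=Q^{i(k)}(s_*,k+1)-Q^{i(k)}(s_*,k-1).
\]
These objects have period $6$ in $k$. We have $x_k+x_{k+2}+x_{k+4}=0$, and any four consecutive forms are independent. Near a tie, if $x_k<0$ and $x_{k+1}<0$, then
\begin{align}
x_{k-2}>0&\ \Longrightarrow\ \text{the cell is $\Gamma_k$ or $\Gamma_{k-1}$, the latter only if $x_{k-1}\le0$},\label{eq:cell1}\\
x_{k-1}>0&\ \Longrightarrow\ \text{the cell is $\Gamma_k$ or $(k,k)$}.\label{eq:cell2}
\end{align}
Let $l_k,b_k,w_k$ be the values of $\omega^{i(k)}(a,k)$ for $a=k-1,\,k,\,k+1$. Over one period, these are all eighteen entries of $\omega^1$ and $\omega^2$. Set
\[
A_k=q_kw_k-b_k,\qquad B_k=w_k-q_kl_k,\qquad C_k=q_kw_k-l_k,\qquad E_k=q_kl_k-b_k .
\]
In the cell $\Gamma_k$,
\begin{equation}\label{eq:drift}
(x_{k-2},\,x_{k-1},\,x_k,\,x_{k+1})\quad\text{has drift}\quad(E_k,\,C_{k-1},\,B_k,\,-A_{k-1}).
\end{equation}

\section{Theoretical Results}\label{sec3}

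\subsection{Set up and Assumptions}
\begin{assumption}\label{ass1}
From every state, some sequence of joint actions leads to $s_*$ with positive probability.
\end{assumption}

\begin{assumption}\label{ass2}
For $i=1,2$, the nine laws $P^i_{a,h}$ are linearly independent.
\end{assumption}

Nothing is assumed about the rewards. Both assumptions hold in any repeated game whose state is the list of the last $\ell\ge1$ joint actions, as soon as players $1$ and $2$ have three actions or more. Indeed, under $P^i_{a,h}$ the last actions of $i$ and $3-i$ have law $\delta_a\otimes((1-\eps)\delta_h+\eps u)$, with $u$ uniform. These nine laws are linearly independent for any probability $u$.

If $\#\mathcal S\ge9$, the assumptions hold for an open set of kernels $T$ of full measure. Positive kernels satisfy Assumption \ref{ass1}. Assumption \ref{ass2} fails only on an algebraic set. This set is proper, as one sees from a kernel that records the two actions in nine states, treating unlabelled actions as $0$.

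\subsection{Main Results}
\begin{definition}[Spiral Point]\label{def:spiral}
Let $M\ge2$ and $\lambda=M^{-8}$. A tie is an $M$-spiral point if there are positive numbers $(t_k)_{k\in\mathbb Z}$ with $t_1=1$, $t_2=M^4$, $t_3=M^{20}$ and $t_{k+6}=\lambda t_k$ such that, with $G_k=C_kt_{k+1}$ and $H_k=G_k+E_{k+2}t_{k+2}$,
\begin{itemize}
\item[(S1)] $B_k>0$ and $H_k+A_{k+2}t_{k+3}=B_{k+4}t_{k+4}$ for all $k$;
\item[(S2)] $G_k=H_k=0$ for $k=0,1$, and $G_k,H_k>0$ for $k=2,3,4,5$;
\item[(S3)] $q_kb_k>\max(l_k,w_k)$ for $k=2,3,5,6$.
\end{itemize}
\end{definition}

Condition (S1) will give a self-similar path through the cells $\Gamma_k$, and the zeros in (S2) are the two gates. Condition (S3) says that the cells $(2,2)$ and $(0,0)$ are exits: there, the lead of each greedy action over the other two labelled actions has positive drift.

\begin{lemma}\label{lem:real}
Under Assumption \ref{ass2}, every pair of $3\times3$ matrices is the pair $(\omega^1,\omega^2)$ of a tie, with any prescribed greedy actions outside $s_*$. The ties near a given tie realize all pairs near its own.
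\end{lemma}

\begin{lemma}\label{lem:spiral}
Under Assumption \ref{ass2}, $M$-spiral points exist for every $M\ge2$.
\end{lemma}

\begin{lemma}\label{lem:chain}
Under Assumption \ref{ass1}, the waiting times for $s_*$ have exponential tails, uniformly in $N$ and in the past. Given a spiral point $p_0$, there are a ball $U$ centered at $p_0$, affine vector fields $F_\Gamma$, and constants $K,\sigma_0,\sigma_1>0$ such that, whenever $Y_n\in U$ and the cell is $\Gamma$, the increment $D=N(Y_{n+1}-Y_n)$ satisfies
\[
\big|\mathbb E[D\mid\mathcal F_n]-F_\Gamma(Y_n)\big|\le K/N,\qquad \mathbb E[|D|^2\mid\mathcal F_n]\le K,\qquad |x_k(D)|\le K\ \text{ for all }k,
\]
\[
\frac{\sigma_k^2}{2q_1q_2}\le\operatorname{Var}(x_k(D)\mid\mathcal F_n)\le2\sigma_k^2\quad\text{for }k=0,1 .
\]
\end{lemma}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass1} and \ref{ass2}, for every $\delta\in(0,1/2)$ there exist $M\ge2$, $\bar t,\bar c>0$ and a non-empty open set $\mathcal O$ of tables with the following property. Let $\mathcal E_h$ be the event that $h$ is the only greedy action of players $1$ and $2$ at $s_*$ in all rounds $n\in[\bar tN/2,\bar tN]$, and leads their other actions by at least $\bar c$ in round $\lfloor\bar tN\rfloor$. For every $Q_0\in\mathcal O$ there are numbers $N_j>0$, with $M^8/2\le N_{j+1}/N_j\le2M^8$, such that for all large $j$,
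\[
\mathbb P(\mathcal E_2)\ge1-\delta\ \text{ if }N\in[N_j,4N_j],\qquad
\mathbb P(\mathcal E_0)\ge1-\delta\ \text{ if }N\in[M^4N_j,4M^4N_j].
\]
In particular, $Q_{\lfloor N\bar t\rfloor}$ does not converge in law as $N\to\infty$.
\end{theorem}

\subsection{Proof of the Main Theorem}
\begin{proof}
We choose, in this order, a large $M$ depending only on $\delta,q_1,q_2$, any $M$-spiral point $p_0$, a small $\kappa>0$, the set $\mathcal O$, and a large $N$. The constants $c,K>0$ may change from line to line. They may depend on $M$ and $p_0$, but not on the later choices. Shrink $U$ so that, in each cell, every drift of an $x_k$ that is non-zero at $p_0$ keeps its sign and has modulus at least $c$ on $U$. All martingales are stopped when $Y$ leaves $U$. We use two martingale estimates, Lemmas \ref{lem:drop} and \ref{lem:hit}, which are stated after the proof.

\medskip\noindent\textbf{Step 1.} We construct the spiral. Let $\mathcal Z$ be the subspace where all the $x_k$ vanish. Write tables as $p+z$, with $p\in\mathcal Z$ and $z$ in a fixed four-dimensional complement. The \emph{ideal path} of $z$ has phases $k=1,2,\dots$. Phase $k$ lasts a time $t_k$, during which the coordinates move linearly:
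\begin{equation}\label{eq:ideal}
\begin{aligned}
x_{k-2}&:\ G_{k-2}\to H_{k-2}, &\qquad x_{k-1}&:\ 0\to G_{k-1},\\
-x_k&:\ B_kt_k\to0, & -x_{k+1}&:\ H_{k-3}\to B_{k+1}t_{k+1}.
\end{aligned}
\end{equation}
The path is continuous because $-x_{k+2}=x_k+x_{k-2}$. By (S1), its velocity in phase $k$ is the drift \eqref{eq:drift} at $p_0$. If $\hat z$ is its starting point, it reaches $\lambda\hat z$ after six phases, which we call a \emph{turn}.

Define a map $\Phi$ near $p_0$ by following, for $k=1,\dots,6$, the flow of $F_{\Gamma_k}$ to the hyperplane $\{x_k=0\}$, with negative times allowed. As $B_k>0$, this map and the six flow times are smooth. On $\mathcal Z$ the times vanish and $\Phi$ is the identity. The derivative $\Lambda$ of the $z$-component of $\Phi$ with respect to $z$ at $p_0$ is obtained by following the constant fields $F_{\Gamma_k}(p_0)$. Hence $\Lambda\hat z=\lambda\hat z$.

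The range of $\Lambda$ lies in $\{x_0=0\}$. On this hyperplane $\Lambda$ has rank one: since $C_0=C_1=E_2=0$, the first two phases send it into the line $\{x_0=x_1=x_2=0\}$. So $\Lambda$ is nilpotent modulo $\hat z$.

Write $z=r(\hat z+d)$, with $r>0$ and $d$ in a complement of $\hat z$. Since $\Phi$ fixes $\mathcal Z$, in the coordinates $\xi=(p,d,\log r)$ it reads
\[
p'=p+rf_1,\qquad d'=f_2,\qquad \log r'=\log r+f_3,
\]
where $f_1,f_2,f_3$ are smooth functions of $(p,d,r)$ near $(p_0,0,0)$. At that point $f_2=0$, $f_3=\log\lambda$, and $\partial_df_2$ is nilpotent. As $(p,d,r)\to(p_0,0,0)$, the Jacobian in $\xi$ thus tends to a block triangular matrix of spectral radius $1$. For a suitable norm and small $a$, the map $\Phi$ is therefore $2$-Lipschitz in $\xi$ on
\[
\mathcal N_a=\{|p-p_0|<a,\ |d|<a,\ 0<r<a\}.
\]
Decrease $a$ so that, from any point of $\mathcal N_a$, we have $r'/r\in[\lambda/2,2\lambda]$, phase $k$ lasts $rt_k$ up to $1\%$, and the trajectory of $z/r$ is as close to the ideal path as required below. An orbit of $\Phi$ that starts close enough to $(p_0,0,0)$ stays in $\mathcal N_{a/2}$. Indeed, $r$ decreases geometrically, $p$ moves by a total of at most $K$ times the initial $r$, and $f_2$ is a contraction in $d$ for a suitable norm.

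\medskip\noindent\textbf{Step 2.} We give each gate a small margin. Put
\[
\kappa_0=M^2\kappa\,\sigma_0\sqrt{t_2}/t_1,\qquad \kappa_1=\kappa\,\sigma_1\sqrt{t_3}/t_2 .
\]
By Lemma \ref{lem:real}, there are ties $p_\kappa$, tending to $p_0$ as $\kappa\to0$, at which $C_0=\kappa_0$, $C_1=\kappa_1$ and $E_2=E_3=-\kappa^2$. Take a ball $U_\kappa\subset U$ around $p_\kappa$ on which, for $k=0,1$,
\begin{equation}\label{eq:gate}
\text{the drift of $x_k$ lies in $[\kappa_k/2,2\kappa_k]$ in $\Gamma_{k+1}$, and in $[-2\kappa^2,0]$ in $\Gamma_{k+2}$.}
\end{equation}
For $a'$ sufficiently small given $U_\kappa$, let
\[
\mathcal O=\{|p-p_\kappa|<a',\ |d|<a',\ 0<r<a',\ x_0>0\}.
\]
This set is open and non-empty. Fix $Q_0\in\mathcal O$, let $r_j$ be the coordinate $r$ of $\Phi^j(Q_0)$, and set
\[
L_j=Nr_j,\qquad N_j=M^{-6}\kappa^{-2}r_j^{-1}.
\]
In turn $j$, with $L=L_j$, the margin $m_k$ of gate $k$ and its ratio $S_k$ to the noise are
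\[
m_k=\kappa_kt_{k+1}L,\qquad S_k=\frac{m_k}{\sigma_k\sqrt{t_{k+2}L}},\qquad\text{so that}\quad S_0=M^2\kappa\sqrt L,\quad S_1=\kappa\sqrt L .
\]
For $k=0,1$, \emph{case $k$} will mean that $N\in[M^{4k}N_J,4M^{4k}N_J]$ for some large $J$. Then $S_k\in[1/M,2/M]$ in turn $J$. In both cases,
\begin{equation}\label{eq:L}
\kappa^2L_j\ge M^{-6}(M^8/2)^{J-j}\qquad(0\le j\le J).
\end{equation}
In all these turns, $L$ is therefore large when $\kappa$ is small, and $m_0,m_1\ge c\sqrt L$.

\medskip\noindent\textbf{Step 3.} We follow the random process through one turn. Suppose that at a stopping time $\tau_0$ the table $Y$ lies in $\mathcal N_a$, within $Ka'$ of $p_\kappa$, with $x_0\ge0$ and with $r$ within $1\%$ of $r_j$. Its phase $k$ is the interval $[\tau_{k-1},\tau_k]$, where $\tau_k$ is the first $n\ge\tau_{k-1}$ with $x_k(Y_n)\ge0$. Write $u_k(n)=Nx_k(Y_n)$, let $W_k$ be its martingale part, and let $\Gamma(n)$ be the cell at visit $n$. Consider the following events, with $k=0,1$.
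\begin{itemize}
\item[(a)] $\big|N(Y_n-Y_{\tau_0})-\sum_{v=\tau_0}^{n-1}F_{\Gamma(v)}(Y_v)\big|\le L^{2/3}$ for $0\le n-\tau_0\le2(t_1+\dots+t_6)L$.
\item[(b$_k$)] $|W_k(n)-W_k(\tau_k)|\le m_k/10$ for $0\le n-\tau_k\le4t_{k+2}L$.
\item[(c$_k$)] From time $\tau_{k+2}$, and while the cell stays in $\{\Gamma_{k+2},\Gamma_{k+3}\}$, the process $-u_{k+4}$ does not fall by $m_k/4$ from its initial value.
\end{itemize}
By Lemma \ref{lem:chain} and Doob's inequality, (a) fails with probability at most $KL^{-1/3}$, and (b$_k$) with probability at most $800/S_k^2$. At $p_0$, the drifts of $-x_{k+4}=x_k+x_{k+2}$ in the two cells of (c$_k$) are $B_{k+2}$ and $A_{k+2}$. Both are positive by (S1) and (S2). By Lemma \ref{lem:drop}, (c$_k$) fails with probability at most $e^{-c\sqrt L}$.

Suppose that all these events hold. By (a), $Y$ moves by at most $Kr_j$, so it stays in $U_\kappa$. We claim that throughout each phase $k=1,\dots,6$,
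\begin{equation}\label{eq:star}
x_{k-2}>0\quad\text{and}\quad x_{k+1}<0 .
\end{equation}
We argue up to the first failure of \eqref{eq:star}. By \eqref{eq:cell1}, the steps of phase $k$ are taken in $\Gamma_k$, or in $\Gamma_{k-1}$ at times when $u_{k-1}\le0$. The process $u_{k-1}$ starts the phase non-negative. Its drift is non-negative in $\Gamma_k$ and at least $c$ in $\Gamma_{k-1}$. Applying (a) at the latest step taken in $\Gamma_{k-1}$ shows that there are at most $KL^{2/3}$ such steps.

So $Y$ follows the Euler scheme of $F_{\Gamma_k}$ with a cumulative error at most $KL^{2/3}/N$. By Gr\"onwall's lemma and the transversality $B_k>0$, it stays within $KL^{2/3}/N=Kr_jL^{-1/3}$ of the trajectory that defines $\Phi(Y_{\tau_0})$. Phase $k$ then has between $0.9\,t_kL$ and $1.1\,t_kL$ steps.

By \eqref{eq:ideal} and (S2), the ideal path satisfies \eqref{eq:star} strictly on each closed phase, with four exceptions. These are, for $k=0,1$, the inequalities $x_k>0$ in phase $k+2$ and $x_{k+4}<0$ in phase $k+3$. Only they can fail first. By \eqref{eq:gate}, the drift of $u_k$ contributes at least $0.45\,m_k$ during phase $k+1$. During phase $k+2$ it removes at most $3\kappa^2t_{k+2}L$, which is less than $m_k/10$ for small $\kappa$. With (b$_k$), this gives $u_k\ge m_k/4$ throughout phase $k+2$. Hence $-u_{k+4}=u_k+u_{k+2}\ge m_k/4$ at time $\tau_{k+2}$, and (c$_k$) keeps it positive in phase $k+3$. This proves the claim.

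It follows that $Y_{\tau_6}$ is within $KL^{-1/3}$ of $\Phi(Y_{\tau_0})$ in the coordinates $\xi$, and that $0\le u_0(\tau_6)\le K$.

\medskip\noindent\textbf{Step 4.} We iterate up to turn $J$. Let $\Delta_j$ be the distance, in the coordinates $\xi$, between $\Phi^j(Q_0)$ and the table at the start of turn $j$. The first visit to $s_*$ occurs after a number of rounds that is bounded in probability. So $x_0(Y_0)>0$ and $\Delta_0\le L_0^{-1/3}$ with probability tending to one as $N\to\infty$. Steps 1 and 3 give
\[
\Delta_{j+1}\le2\Delta_j+KL_j^{-1/3},\qquad\text{while}\qquad L_{j+1}^{-1/3}\ge4L_j^{-1/3}.
\]
By induction, $\Delta_j\le KL_j^{-1/3}$. The total displacement is at most $K\sum_jr_j\le Ka'$, so the hypotheses of Step 3 are renewed at every turn up to turn $J$. By \eqref{eq:L}, the probability that one of the events of Step 3 fails before turn $J$ is at most
\[
\sum_{j<J}\Big(\frac{1600}{\kappa^2L_j}+KL_j^{-1/3}\Big)\le\frac{6400}{M^2}+K\kappa^{2/3}.
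\]

\medskip\noindent\textbf{Step 5.} We show that in case $k$, gate $k$ opens during turn $J$. Put $L=L_J$ and
\[
n_0=\tau_{k+1}+\lceil t_{k+1}L\rceil,\qquad n_1=\tau_{k+1}+\lfloor t_{k+2}L/2\rfloor .
\]
We require (a). We require (b$_k$) only for $n-\tau_k\le4t_{k+1}L$, which fails with probability at most $800\,t_{k+1}/(t_{k+2}S_k^2)\le800/M^2$. In case $1$ we also require (b$_0$) and (c$_0$). Since then $S_0\ge M$, they fail with probability at most $800/M^2+e^{-c\sqrt L}$. In case $0$ we require instead
\begin{equation}\label{eq:extra}
|W_1(n)-W_1(\tau_1)|\le\kappa_1t_1L/4\qquad\text{for }0\le n-\tau_1\le t_2L .
\end{equation}
By Doob's inequality, this fails with probability at most $32\,t_2^3/(t_1^2t_3\kappa^2L)\le32/M^2$.

On these events, the argument of Step 3 applies up to time $n_0$, and gives $u_k(n_0)>0$. We also have $u_k(\tau_k)\le K$. After the last time before $n_0$ at which $u_k\le K$, the cell is not $\Gamma_k$, so the drift of $u_k$ is at most $2\kappa_k$. Hence
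\[
0<u_k(n_0)\le 2K+8m_k+m_k/5\le9m_k .
\]
Let $\nu$ be the first $n\ge n_0$ at which $u_k\le-m_k$, or $n=n_1$, or $Y_n\notin U_\kappa$, or one of the inequalities
\begin{equation}\label{eq:three}
x_{k+1}>0,\qquad x_{k+2}<0,\qquad x_{k+3}<0
\end{equation}
fails. By \eqref{eq:cell2}, on $[n_0,\nu)$ the cell is $\Gamma_{k+2}$ or the exit $(k+2,k+2)$. The drift of $u_k$ is non-positive in the former by \eqref{eq:gate}, and at most $-c$ in the latter by (S3). Since $m_k\le K\sqrt L$, event (a) implies that at most $KL^{2/3}$ of these steps are taken in the exit. So, up to time $\nu$, the table remains in $U_\kappa$ and within $Kr_JL^{-1/3}$ of the deterministic trajectory.

The interval $[n_0,n_1]$ corresponds to a compact part of the interior of the ideal phase $k+2$. By \eqref{eq:ideal}, we have $-u_{k+2},-u_{k+3}\ge cL$ on $[n_0,\nu]$, and in case $1$ also $u_2\ge cL$. In case $0$, the drift of $u_1$ is at least $\kappa_1/2$ in each of the cells $\Gamma_1$, $\Gamma_2$ and $(2,2)$. So \eqref{eq:extra} gives $u_1\ge\kappa_1t_1L/4\ge c\sqrt L$ on $[n_0,\nu]$. Thus \eqref{eq:three} still holds at time $\nu$.

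It remains to exclude $\nu=n_1$. Condition only on $\mathcal F_{n_0}$, with $0<u_k(n_0)\le9m_k$. Stopped at $\nu$, the process $u_k+2m_k$ is a non-negative supermartingale, and $n_1-n_0\ge t_{k+2}L/4$. Lemmas \ref{lem:chain} and \ref{lem:hit} give
\[
\mathbb P(\nu=n_1\mid\mathcal F_{n_0})\le\frac{33\,m_k\sqrt{2q_1q_2}}{\sigma_k\sqrt{t_{k+2}L/4}}\le\frac{190\sqrt{q_1q_2}}{M}.
\]
Outside the exceptional events, we conclude that $u_k(\nu)\le-m_k$.

\medskip\noindent\textbf{Step 6.} We show that the process stays in the exit. Let $h=k+2$ modulo $3$. The four leads of action $h$ over the other labelled actions, multiplied by $N$, are
\[
-u_k,\qquad -u_k-u_{k+2},\qquad u_{k+1},\qquad -u_{k+3}.
\]
At time $\nu$ they are all at least $c\sqrt L$. By (S3), their drifts in the cell $(h,h)$ are at least $c$. By Lemma \ref{lem:drop}, they remain positive until $Y$ leaves $U$, except with probability at most $4e^{-c\sqrt L}$.

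A table moves by at most $K/N$ per round. So there is $\bar t\in(0,1]$, independent of $\kappa$ and $a'$, such that $Q_n\in U$ for $n\le\bar tN$. Moreover $\nu\le K\sum_jL_j\le Ka'N$. By the tail bound of Lemma \ref{lem:chain}, with probability tending to one, visit $\nu$ occurs before round $Ka'N\le\bar tN/2$, and at least $cN$ visits occur between rounds $\bar tN/2$ and $\bar tN$. The martingale parts of the leads over these visits are $o(N)$ in probability. So $\mathcal E_h$ holds with some fixed $\bar c>0$.

The total probability of failure is at most
\[
\frac{8000}{M^2}+\frac{190\sqrt{q_1q_2}}M+K\kappa^{2/3}+o(1)\qquad(N\to\infty).
\]
Our order of choices makes this less than $\delta$. Finally, the tables in which action $2$, respectively $0$, leads by at least $\bar c$ form two disjoint closed sets. A weak limit of the laws of $Q_{\lfloor N\bar t\rfloor}$ would give each of them mass at least $1-\delta>1/2$, which is impossible.
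\end{proof}

\begin{remark}\label{rem}
The proof gives more. Any $M$-spiral point $p_0$ can be used. For any $\theta>0$, we can take $\kappa$ and $a'$ so small, without changing $\bar t$, that the following holds on the event of probability $1-\delta$. Visit $\nu$ occurs at a round $n_*\le\theta N$ with $|Q_{n_*}-p_0|\le\theta$. From round $n_*$ to round $\bar tN$, the greedy actions are those of $p_0$, with the cell $(h,h)$ at $s_*$.
\end{remark}

\subsection{Additional Lemmas}
Both estimates are classical; for the second, see \cite[Chapter 17]{levin}. Let $(Z_n)$ be an adapted process with increments bounded by $K$, stopped at a stopping time $\nu$, with $Z_0$ deterministic.

\begin{lemma}\label{lem:drop}
If the increments before $\nu$ have conditional mean at least $c>0$, then $\mathbb P(\exists n:Z_n\le Z_0-m)\le e^{-c'm}$ for all $m>0$, where $c'>0$ depends only on $c$ and $K$.
\end{lemma}

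\begin{lemma}\label{lem:hit}
If $Z$ is a non-negative supermartingale whose increments before $\nu$ have conditional variance at least $\sigma^2$, and if $\sigma\sqrt n\ge K$, then $\mathbb P(\nu\ge n)\le3Z_0/(\sigma\sqrt n)$.
\end{lemma}

\section{Example: Collusion or Competition}\label{sec4}

\subsection{Description}
Two firms choose from a common finite set of at least three prices, and the state is the last pair of prices. Write $R^i(a,b)$ for the profit of firm $i$ when it charges $a$ and its rival charges $b$. Fix two prices $\pc$ and $\pd$. Adding a constant to $R^i$ only translates the tables, so we normalize $R^i(\pd,\pd)=0$.

\begin{assumption}\label{ass3}
For $i=1,2$:
\begin{itemize}
\item[(i)] $R^i(a,\pd)<0$ for all $a\ne\pd$;
\item[(ii)] $R^i(\pc,\pc)>0$, and $R^i(a,\pc)<(1+\gamma)R^i(\pc,\pc)$ for all $a$;
\item[(iii)] $\sum_bR^i(\pd,b)>0$.
\end{itemize}
\end{assumption}

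Thus $(\pd,\pd)$ is a strict Nash equilibrium, one period of competition deters deviations from $(\pc,\pc)$, and a firm charging $\pd$ gains on average from its rival's experiments.

Consider the baseline logit duopoly of \cite{calvano}, with $\gamma=0.95$ and profit, before normalization,
\[
(a-1)\,\frac{e^{4(2-a)}}{1+e^{4(2-a)}+e^{4(2-b)}}.
\]
The Nash profit is about $0.223$, the monopoly profit per firm about $0.337$, and the best deviation from the monopoly price earns about $0.412$. Assumption \ref{ass3} therefore holds on every grid whose lowest price $\pd$ is the Nash price and which contains the monopoly price $\pc$.

Let $g_{\pc}$ be \emph{win-stay lose-shift}: charge $\pc$ after $(\pc,\pc)$ or $(\pd,\pd)$, and $\pd$ otherwise. Let $g_{\pd}$ be \emph{grim trigger}: charge $\pc$ after $(\pc,\pc)$, and $\pd$ otherwise. They differ only at $s_*=(\pd,\pd)$, where $g_h$ prescribes $h$. When both firms play around $g_h$, the stationary frequency of $(h,h)$ is $1-O(\eps)$ (see the proof of Lemma \ref{lem:lock}). So the market is almost always collusive under $g_{\pc}$, and almost always competitive under $g_{\pd}$.

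\begin{theorem}\label{thm:price}
Under Assumption \ref{ass3}, there is $\eps_0>0$ such that for all $\eps\in(0,\eps_0)$ and $\delta>0$ there exist $M\ge2$, $\beta>0$ and a non-empty open set $\mathcal O$ of tables with the following property. For every $Q_0\in\mathcal O$ there are numbers $N_j>0$, with $M^8/2\le N_{j+1}/N_j\le2M^8$, such that for large $j$, with probability at least $1-\delta$, the greedy policy of both firms in every round $n\in[N,e^{\beta N}]$ is
\[
g_{\pc}\ \text{ if }N\in[N_j,4N_j],\qquad g_{\pd}\ \text{ if }N\in[M^4N_j,4M^4N_j].
\]
\end{theorem}

\subsection{Persistence of the Selected Equilibrium}
Label $\pc$ by $2$, $\pd$ by $0$, and any third price by $1$. We consider one firm, drop its index, and write its own price first.

Fix $g=g_h$. The \emph{frozen} recursion is the one in which both firms always play around $g$, and $V(s)$ stands for $Q(s,g(s))$. Let $\mu$ be the stationary law of its state, and $\pi(\cdot|b)$ the law of play around $b$. Its averaged equation, of the kind derived in \cite{kerzreho}, is
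\begin{equation}\label{eq:ode}
\dot Q(s,a)=\mu(s)\,\pi(a|g(s))\big(\Pi(a|g(s))-Q(s,a)\big),\qquad
\Pi(a|b)=\sum_{b'}\pi(b'|b)\,y(a,b'),
\end{equation}
where $y=R+\gamma V$. This affine system is exponentially stable. Indeed, the equations for $V$ are closed and contract the supremum norm, and every other entry relaxes towards an affine function of $V$.

\begin{lemma}\label{lem:lock}
Under Assumption \ref{ass3}, let $\eps$ be small enough and $h\in\{\pc,\pd\}$. Start \eqref{eq:ode} with $V=-R/\gamma$ and $Q(s_*,a)=0$ for the three labelled prices. There is $c_\eps>0$ such that, for the labelled $a\neq h$ and all $t\ge0$,
\[
Q(s_*,h)-Q(s_*,a)\ge c_\eps\min(t^2,1).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:price}]
\textbf{Step 1.} For small $\eps$, $g_h$ is the only greedy policy at the fixed point of \eqref{eq:ode}, so it is a strict equilibrium. The fixed point solves $Q(s,a)=\Pi(a|g(s))$ and is continuous at $\eps=0$, so it suffices to check this at $\eps=0$. Put $v=R(\pc,\pc)/(1-\gamma)$.

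Under $g_{\pc}$, the value is $v$ at states prescribing $\pc$ and $\gamma v$ elsewhere. Deviations give $R(a,\pc)+\gamma^2v<v$ and $R(a,\pd)+\gamma^2v<\gamma v$. Under $g_{\pd}$, the values are $v$ and $0$, and deviations give $R(a,\pc)<v$ and $R(a,\pd)<0$.

\medskip\noindent\textbf{Step 2.} We choose the spiral point. Take $M$ as in Theorem \ref{thm:main} for $\delta/2$. The initial values in Lemma \ref{lem:lock} give $\omega^1=\omega^2=0$. On ties, $\omega^i$ is an affine and surjective function of $V^i$, and Definition \ref{def:spiral} is invariant under positive scaling of the matrices. So there is $\hat V$ such that, for every $\zeta>0$, the ties with $V=-R/\gamma+\zeta\hat V$ are $M$-spiral points. Outside $s_*$ we give them the greedy actions common to $g_{\pc}$ and $g_{\pd}$.

Along \eqref{eq:ode}, each lead of Lemma \ref{lem:lock} becomes $D_0(t)+\zeta D_1(t)$, with $D_0(t)\ge c_\eps\min(t^2,1)$. The function $D_1$ is bounded, $D_1(0)=0$, and $D_1'(0)>0$ by (S3). Fix $\zeta$ so small that, for both values of $h$, these leads are positive for all $t>0$ and at infinity.

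The remaining non-greedy entries have positive limiting deficits by Step 1. Lowering the initial value of such an entry by $\Theta$ increases its deficit by $\Theta e^{-\eta\mu(s)t}$ and affects no other entry. We take them low enough to remain non-greedy at all times, for both values of $h$. This defines $p_0$, and hence $\bar t$. Along the solution of \eqref{eq:ode} from $p_0$, the policy $g_h$ leads by some fixed amount at every state and at all times $t\ge\bar t/2$.

\medskip\noindent\textbf{Step 3.} Apply Remark \ref{rem} with a small $\theta$, and start the frozen recursion from $Q_{n_*}$. We couple it with the true recursion, so that they agree as long as $g_h$ is the only greedy policy. They then agree up to round $\bar tN$.

The frozen recursion is bounded, affine in $Q$, and driven by an irreducible finite chain that does not depend on $Q$. Fix $t_*$ such that the flow of \eqref{eq:ode} over time $t_*$ halves distances. Solve the Poisson equation of the chain for the update; the solution is affine in $Q$. On a window of $t_*N$ rounds, it expresses the cumulative difference between the updates and their averages as $O(1/N)$ plus a martingale with increments $O(1/N)$. By the inequalities of Azuma and Gr\"onwall, the recursion stays within $\theta$ of the flow on this window, except with probability exponentially small in $N$.

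Take a union bound over $e^{\beta N}$ windows, with $\beta$ small. The errors of successive windows add up geometrically. So, with probability tending to one, the frozen recursion stays within $K\theta$ of the solution from $p_0$ until round $e^{\beta N}$. For small $\theta$, Step 2 shows that $g_h$ is its only greedy policy from round $\bar tN\le N$ on. The two recursions thus agree throughout.
\end{proof}

\section{Discussion}\label{sec5}
The regularity assumed in \cite{kerzreho} cannot be removed by finding a better limiting object. On $\mathcal O$, no model that is independent of $N$ describes $\eps$-greedy Q-learning for all large $N$, whether it is an ODE, a selection from a differential inclusion, or a stochastic process. Each of the two outcomes occurs for a set of learning rates of positive lower logarithmic density. Simulations at a single small learning rate may also mislead: almost all runs can agree on collusion, while almost all runs at a smaller rate agree on competition.

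The results have limits. The set $\mathcal O$ is open, so the phenomenon survives perturbation of the initial tables, but our construction makes it very small and requires very small learning rates. We do not claim that it contains the initializations used in practice. The numbers $N_j$ depend on $Q_0$, so averaging over random initial tables could hide the oscillation. The exploration rate is constant, whereas it decays in \cite{calvano}. Stateless games and games with two actions per player are not covered. Whether a limit in law exists for almost every initial table when two players have two actions each is a question we leave open.

\begin{thebibliography}{99}
\bibitem{calvano} E. Calvano, G. Calzolari, V. Denicol\`o and S. Pastorello. Artificial intelligence, algorithmic pricing, and collusion. \emph{American Economic Review} 110 (2020), 3267--3297.
\bibitem{banchio} M. Banchio and G. Mantegazza. Artificial intelligence and spontaneous collusion. arXiv:2202.05946.
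\bibitem{wunder} M. Wunder, M. Littman and M. Babes. Classes of multiagent Q-learning dynamics with $\epsilon$-greedy exploration. \emph{ICML}, 2010.
\bibitem{kerzreho} Y. Kerzreho. Homogenization of multi-agent learning dynamics in finite-state Markov games. arXiv preprint, June 2025.
\bibitem{chen} Z. Chen and S. T. Maguluri. Non-asymptotic convergence of stochastic iterative algorithms: a Lyapunov framework. arXiv:2605.31309.
\bibitem{gopalan} A. Gopalan and G. Thoppe. Does DQN learn? arXiv:2205.13617.
\bibitem{yaji} V. Yaji and S. Bhatnagar. Stochastic recursive inclusions with non-additive iterate-dependent Markov noise. arXiv:1607.04735.
\bibitem{popov} N. Popov and F. M. Spieksma. Non-existence of a stochastic fluid limit for a cycling random walk. Preprint, Leiden University, 2002.
\bibitem{drivas} T. D. Drivas and A. A. Mailybaev. ``Life after death'' in ordinary differential equations with a non-Lipschitz singularity. arXiv:1806.09001.
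\bibitem{shapley} L. S. Shapley. Some topics in two-person games. In \emph{Advances in Game Theory}, Princeton University Press, 1964.
\bibitem{levin} D. A. Levin and Y. Peres. \emph{Markov Chains and Mixing Times}, second edition. American Mathematical Society, 2017.
\end{thebibliography}

\appendix
\section{Additional Proofs}

\subsection{Lemma \ref{lem:real}.}
\begin{proof}
Any vectors $V^i$ are the values of a tie with the prescribed greedy actions: set the greedy entries equal to $V^i$ and the others lower. At a tie, $\omega^i/\eta_i$ is affine in $V^i$, and its linear part consists of the nine forms $\gamma P^i_{a,h}-\delta_{s_*}$. Suppose that
\[
\sum_{a,h}\alpha_{a,h}(\gamma P^i_{a,h}-\delta_{s_*})=0 .
\]
Evaluating on the constant function gives $\sum\alpha_{a,h}=0$, since $\gamma\ne1$. Then $\sum\alpha_{a,h}P^i_{a,h}=0$, since $\gamma\neq0$, and Assumption \ref{ass2} gives $\alpha=0$. The affine map is thus surjective, and hence open.
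\end{proof}

\subsection{Lemma \ref{lem:spiral}.}
\begin{proof}
By Lemma \ref{lem:real}, it suffices to choose $t_4,t_5,t_6$ and the six columns $(l_k,b_k,w_k)$. Since $q_k>1$, the map $(l_k,b_k,w_k)\mapsto(B_k,C_k,E_k)$ is a linear bijection, and
\begin{equation}\label{eq:AE}
A_k-E_k=\frac{q_k}{q_k+1}(B_k+C_k).
\end{equation}
For $k=2,3,5$, take $(l_k,b_k,w_k)=\chi_k(1,q_k,q_k^{3/2})$, with $\chi_2=\chi_3=1$ and $\chi_5>0$. Then $E_k=0$, $B_k>0$ and $C_k>A_k>0$. Take $(l_6,b_6,w_6)=\chi_6(-q_6,0,-1)$ with $\chi_6>0$. Then $C_6=0$, $B_6>0$ and $A_6,E_6<0$. These four columns satisfy (S3). Impose $C_1=0$, so that $G_k=H_k=0$ for $k=0,1$. The equations of (S1), for $k=0,\dots,5$, become
\begin{align*}
(\mathrm e_0)\quad& A_2t_3=B_4t_4, & (\mathrm e_1)\quad& A_3t_4=B_5t_5,\\
(\mathrm e_2)\quad& C_2t_3+E_4t_4+A_4t_5=B_6t_6, & (\mathrm e_3)\quad& C_3t_4+A_5t_6=B_1t_7,\\
(\mathrm e_4)\quad& C_4t_5+E_6t_6+A_6t_7=B_2t_8, & (\mathrm e_5)\quad& C_5t_6+E_1t_7+A_1t_8=B_3t_9 .
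\end{align*}
The numbers $t_1,t_2,t_3,t_7,t_8,t_9$ are given. We make the remaining choices in order.
\begin{itemize}
\item Set $t_4=1$, and define $B_4>0$ by $(\mathrm e_0)$.
\item Take $t_5$ so large that $B_2t_8/t_5<(C_2-A_2)t_3$, and define $\chi_5$ by $(\mathrm e_1)$.
\item Take $t_6$ so large that $(C_5-A_5)t_6>C_3t_4$, and define $B_1>0$ by $(\mathrm e_3)$.
\item Define $C_4>0$ by $(\mathrm e_4)$, with $\chi_6$ so small that $C_4<(C_2-A_2)t_3$.
\item Substitute \eqref{eq:AE} in $(\mathrm e_2)$ and $(\mathrm e_5)$, and solve them for $E_4$ and $E_1$.
\end{itemize}
Now (S1) holds and $G_2,\dots,G_5>0$. Also $H_3=G_3>0$ and $H_4=B_2t_8-A_6t_7>0$. For $k=2$ and $k=5$, our choices give
\[
0<B_{k+2}+C_{k+2}<G_k/t_{k+2}.
\]
If $H_k\le0$, then $E_{k+2}\le-G_k/t_{k+2}$, and $A_{k+2}>0$ by (S1). So $A_{k+2}-E_{k+2}>G_k/t_{k+2}$, which contradicts \eqref{eq:AE}. Hence $H_2,H_5>0$.
\end{proof}

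\subsection{Lemma \ref{lem:chain}.}
\begin{proof}
Every joint action has conditional probability at least $\prod_i\eta_i$. With Assumption \ref{ass1}, this gives the exponential tails.

Take $U$ so small that only the cell can vary in the ball of twice its radius. Consider an excursion from $s_*$ back to $s_*$ in which the greedy actions are fixed to be those of the cell $\Gamma$. Let $F_\Gamma(Q)$ be $N$ times the expected sum of the updates along it, all evaluated at $Q$, with each maximum replaced by the entry of the fixed greedy action. This is affine in $Q$ and independent of $N$.

A true excursion started in $U$ uses the cell only in its first round, and stays in the larger ball for $cN$ rounds. It can thus be coupled with the fixed excursion, except on an event of exponentially small probability. If their common length is $\ell$, the two sums differ by at most $K\ell^2/N$, since the updates are Lipschitz in the table. In all cases $|D|$ is at most $K$ times the length of the true excursion. This proves the first two bounds. The entries at $s_*$ are updated only once in an excursion, which proves the third.

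Finally, $x_k(D)$ is a function of the table, the joint action and the next state. It is continuous in the table and does not otherwise depend on the cell. The laws of the joint action and next state in two cells have likelihood ratio at most $q_1q_2$. Since $\operatorname{Var}X=\min_m\mathbb E(X-m)^2$, the variances at $p_0$ in two cells also have ratio at most $q_1q_2$. Let $\sigma_k^2$ be the largest of them. For $k=0,1$ it is positive, because the means $B_k>0$ in $\Gamma_k$ and $C_k=0$ in $\Gamma_{k+1}$ differ. We conclude by shrinking $U$.
\end{proof}

\subsection{Lemma \ref{lem:drop}.}
\begin{proof}
For $c'=\min(1/K,c/K^2)$, the inequality $e^{-x}\le1-x+x^2$ on $[-1,1]$ shows that $e^{-c'Z_n}$ is a supermartingale. The maximal inequality gives the result.
\end{proof}

\subsection{Lemma \ref{lem:hit}.}
\begin{proof}
Put $m=\sigma\sqrt n$. We may assume $Z_0<m$. The process reaches $[m,\infty)$ with probability at most $Z_0/m$. Let $\nu'$ be the minimum of this hitting time and $\nu$. Up to $\nu'$, the process $Z(2m-Z)$ is non-negative, and its increments have conditional mean at most $-\sigma^2$. Hence $\sigma^2\,\mathbb E\nu'\le2mZ_0$, and Markov's inequality gives $\mathbb P(\nu'\ge n)\le2Z_0/m$. Adding the two bounds proves the lemma.
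\end{proof}

\subsection{Lemma \ref{lem:lock}.}
\begin{proof}
All implicit constants are independent of $\eps$ and $t$. Initially $y=0$, and \eqref{eq:ode} gives
\begin{equation}\label{eq:y}
\dot y(s)=\rho\,\mu(s)\big(R(s)+\gamma\,\Pi(g(s)|g(s))-y(s)\big).
\end{equation}
So $|y|\le\|R\|_\infty/(1-\gamma)$, and $y(s)=O(\min(1,\mu(s)t))$. Note that $y(s_*)=\gamma V(s_*)$.

\medskip\noindent\emph{Case $h=\pd$.} Here $\mu(\pc,\pc)=\eta^2/(1-\rho^2+\eta^2)=O(\eps)$. It follows that $\mu(s_*)=1-O(\eps)$, and that $\mu(s)=\eta(1+O(\eps))$ for $s=(a,\pd)$ or $(\pd,a)$ with $a\ne\pd$.

Put $\varphi=1-e^{-\eta t}$. Then $y(s)=O(\varphi)$ for $s\neq s_*$, so $\Pi(\pd|\pd)=\rho\,y(s_*)+O(\eps\varphi)$. By \eqref{eq:y}, $|y(s_*)|$ is at most $\gamma$ times the running maximum of $|\Pi(\pd|\pd)|$. Hence $\Pi(\pd|\pd)=O(\eps\varphi)$. For $s=(a,\pd)$ or $(\pd,a)$ with $a\ne\pd$, equation \eqref{eq:y} then gives
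\[
y(s)=(R(s)+O(\eps))\,\varphi .
\]
By (iii), $\sum_{b\ne\pd}y(\pd,b)\ge0$ for small $\eps$. So $\Pi(\pd|\pd)\ge\rho\gamma V(s_*)$, and therefore $V(s_*)\ge0$ at all times. By (i), for $a\neq\pd$,
\[
\Pi(a|\pd)=(R(a,\pd)+O(\eps))\,\varphi\le\tfrac12R(a,\pd)\,\varphi .
\]
Integrating \eqref{eq:ode} gives $Q(s_*,a)\le-c_\eps\min(t^2,1)$ for the labelled $a\ne\pd$.

\medskip\noindent\emph{Case $h=\pc$.} From any state, the next one is outside $\{(\pc,\pc),(\pd,\pd)\}$ with probability $1-\rho^2-\eta^2\asymp\eps$. Hence $\mu(\pc,\pc)=1-O(\eps)$, $\mu(s_*)\asymp\eps$, and $\mu(a,\pc)\asymp\eps$ for $a\ne\pc$.

Put $\psi=1-e^{-(1-\gamma)t}$ and $v=R(\pc,\pc)/(1-\gamma)$. All the $y(s)$ are $O(\psi)$, and
\[
\dot y(\pc,\pc)=R(\pc,\pc)-(1-\gamma)y(\pc,\pc)+O(\eps).
\]
So $\Pi(\pc|\pc)=(v+O(\eps))\psi$. The entry $V(s_*)$ relaxes towards this quantity at a rate of order $\eps$. For labelled $a\neq\pc$, the entry $Q(s_*,a)$ relaxes towards $\Pi(a|\pc)=O(\psi)$ at a rate of order $\eps^2$. Thus
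\[
V(s_*)\gtrsim\min(1,\eps t)\,\psi,\qquad Q(s_*,a)=O(\eps^2t\,\psi).
\]
For $t\le t_\eps=\eps^{-3/2}$ we have $\eps^2t\le\sqrt\eps\min(1,\eps t)$. This proves the claim on $[0,t_\eps]$, and shows that $Q(s_*,a)=o(1)$ at time $t_\eps$, as $\eps\to0$.

Uniformly for $t\ge t_\eps/2$, we have $V(s_*)=v+o(1)$, and hence $\Pi(\pd|\pd)=\gamma v+o(1)$. By \eqref{eq:y} at the state $(a,\pc)$, uniformly for $t\ge t_\eps$,
\[
\Pi(a|\pc)=R(a,\pc)+\gamma^2v+o(1).
\]
So $Q(s_*,a)\le\max(0,R(a,\pc)+\gamma^2v)+o(1)$ on $[t_\eps,\infty)$. By (ii), this is below $V(s_*)$ by a fixed positive amount when $\eps$ is small.
\end{proof}

\end{document}
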